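\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb,algorithm,algorithmic}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newcommand{\A}{\mathbf{A}}\newcommand{\B}{\mathbf{B}}\newcommand{\D}{\mathbf{D}}
\newcommand{\E}{\mathbf{E}}\newcommand{\F}{\mathbf{F}}\newcommand{\bG}{\mathbf{G}}
\newcommand{\bH}{\mathbf{H}}\newcommand{\I}{\mathbf{I}}\newcommand{\J}{\mathbf{J}}
\newcommand{\K}{\mathbf{K}}\newcommand{\M}{\mathbf{M}}\newcommand{\N}{\mathbf{N}}
\newcommand{\bP}{\mathbf{P}}\newcommand{\Q}{\mathbf{Q}}\newcommand{\bS}{\mathbf{S}}
\newcommand{\bU}{\mathbf{U}}\newcommand{\V}{\mathbf{V}}\newcommand{\W}{\mathbf{W}}
\newcommand{\X}{\mathbf{X}}\newcommand{\Y}{\mathbf{Y}}\newcommand{\Z}{\mathbf{Z}}
\newcommand{\e}{\mathbf{e}}\newcommand{\bv}{\mathbf{v}}\newcommand{\z}{\mathbf{z}}
\newcommand{\bPi}{\boldsymbol{\Pi}}\newcommand{\bLa}{\boldsymbol{\Lambda}}
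\newcommand{\bXi}{\boldsymbol{\Xi}}\newcommand{\bDe}{\boldsymbol{\Delta}}
\newcommand{\cH}{\mathcal{H}}\newcommand{\cP}{\mathcal{P}}\newcommand{\cR}{\mathcal{R}}
\newcommand{\cT}{\mathcal{T}}\newcommand{\cM}{\mathcal{M}}\newcommand{\cG}{\mathcal{G}}
\newcommand{\cI}{\mathcal{I}}\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}\newcommand{\Pb}{\mathbb{P}}
\newcommand{\wt}{\widetilde}
\newcommand{\tn}[1]{\lvert\!\lvert\!\lvert #1\rvert\!\rvert\!\rvert}
\DeclareMathOperator{\diag}{diag}

\title{One-Bit Matrix Completion with Amplified Privacy:\\ Low-Rank Truncation Squares the Privacy Parameter}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The simplest private method for one-bit matrix completion is input perturbation: randomize every rating and fit a low-rank matrix to the result. The fit is usually credited with the same privacy parameter as the noisy ratings. We show that this accounting is loose by a square. Gaussian noise of scale $\sigma$ protects one entry with a parameter of order $1/\sigma$. Discarding the singular values at the noise level improves it to order $1/\sigma^2$, up to a term that vanishes with the size of the data. The truncation is deterministic, and the ratings are arbitrary: no rank, incoherence or spectral gap is assumed. The result holds when all entries are perturbed, and also when only a sparse, public, random sample is perturbed. Consequently, input perturbation followed by one singular value decomposition is minimax optimal, up to a logarithmic factor, even among mechanisms whose server sees the raw ratings. We also prove that the exponent two is the best possible, and that the amplification disappears when the threshold is moved below the edge of the noise spectrum.
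\end{abstract}

\section{Introduction}

Many recommendation systems record only whether a user likes an item. One-bit matrix completion~\cite{dpvw} treats these answers as noisy signs of an approximately low-rank preference matrix and estimates that matrix from a small sample. The answers are personal, so one would like the estimate to satisfy differential privacy~(DP).

Li, Wei, Huang, Mao and Wang~\cite{li} asked at which stage of the computation the noise should enter. They compared input, objective, gradient and output perturbation, and they left the treatment of an untrusted server to future work. Input perturbation is the natural choice for such a server, since each user can apply it before sending anything. However, its error bound grows like $1/\epsilon$, whereas a trusted server can achieve $1/\sqrt\epsilon$ in related problems~\cite{ekkl,css}. For low-rank approximation, input perturbation is the baseline that more elaborate mechanisms are designed to beat~\cite{hr12,hr13,dn,fan}.

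These comparisons use the post-processing property of DP, which gives the low-rank fit the same guarantee as the noisy matrix. Yet the fit discards almost all of that matrix. Suppose that $m$ users like every item and all other entries are zero. The leading right singular vector then shows, roughly, the sum of $m$ noisy ratings for each item. Such a sum protects one rating with a parameter of order $1/(\sigma\sqrt m)$. In a square matrix, the group rises above the noise spectrum only if $m\gtrsim\sigma^2$. This suggests a parameter of order $1/\sigma^2$.

We prove that, in large matrices, this example is the worst case. The difficulty is that the directions along which the fit averages depend on the noise itself. Moreover, they are published exactly, and there need be no spectral gap to make them stable. Our contributions are the following.

\begin{itemize}
\item When every entry is perturbed, truncation at any level a constant factor above the noise edge multiplies the privacy parameter of an entry by about the square root of its leverage. For every bounded matrix, this turns $1/\sigma$ into $1/\sigma^2$ (Theorem~\ref{t:all}).
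\item The same squaring holds when noise is added only to a public random sample, which may have just polylogarithmically many entries per row (Theorem~\ref{t:obs}).
\item For one-bit matrix completion with $n$ ratings, this gives mean squared error $\sqrt{rd/(n\epsilon)}$ up to a logarithmic factor (Theorem~\ref{t:rec}). Compared with the usual accounting, the sample size needed falls by a factor of about $1/\epsilon$. The server never sees a raw rating.
\item No mechanism has a better rate, and below the noise edge the privacy parameter is again at least of order $1/\sigma$ (Theorem~\ref{t:low}).
\end{itemize}

Section~\ref{s:rel} reviews earlier work and Section~\ref{s:pre} sets up the problem. Section~\ref{s:main} gives the mechanisms and their guarantees, Section~\ref{s:opt} the lower bounds, and Section~\ref{s:con} some open questions. Proofs are in the appendices.

\section{Related Work}\label{s:rel}

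\subsection{One-Bit Matrix Completion}

Davenport {\it et al.}~\cite{dpvw} found the minimax rate $\sqrt{rd/n}$ over a nuclear-norm ball, and Cai and Zhou~\cite{cz} treated the max-norm ball. Truncating the singular value decomposition (SVD) slightly above the noise edge is a standard estimator, studied by Chatterjee~\cite{cha} and by Gavish and Donoho~\cite{gd}. Our recovery bound uses the duality argument of Koltchinskii {\it et al.}~\cite{klt}.

Our privacy proof borrows three tools from the non-private literature. These are the near-isometry of sampling on a tangent space~\cite{cr,gross}, series expansions of eigenvectors~\cite{ebw}, and leave-one-out analysis~\cite{afwz}.

\subsection{Differential Privacy}

Adding noise and then reducing the rank is a familiar private pipeline~\cite{mm,dttz,mv}. In those works, as in~\cite{li}, the low-rank step is treated as post-processing. For the privacy of one entry, Hardt and Roth~\cite{hr12,hr13} designed mechanisms that improve on this baseline for incoherent matrices, and d'Orsi and Novikov~\cite{dn} obtained tight bounds by perturbing the spectral projector. The latter paper also shows, by a symmetry argument, that Gaussian noise preserves coherence. Appendix~\ref{a:all} uses symmetry for a similar purpose. Fan {\it et al.}~\cite{fan} perturb powers of a bounded-degree matrix.

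A $1/\sqrt\epsilon$ dependence is known for cut queries, with a matching lower bound~\cite{ekkl}. Chen {\it et al.}~\cite{css} give efficient pure-DP mechanisms for several low-rank problems. These improved mechanisms all compute on the raw data. Jain {\it et al.}~\cite{jtt} and Chien {\it et al.}~\cite{chien} protect whole users under joint DP, which is a different requirement from ours.

Privacy is known to be amplified by shuffling~\cite{shuf}, by noisy iteration~\cite{iter}, and by randomized post-processing~\cite{bbgg,css}. Shuffling does not apply directly here, because each report must keep its position in the matrix. Our post-processing uses no randomness at all. To our knowledge, no earlier result shows that SVD truncation improves the order of the entry-level privacy parameter.

\section{Preliminaries}\label{s:pre}

\subsection{Notations}

Data matrices have size $d_1\times d_2$, and $d=d_1+d_2\ge3$. We write $\|\cdot\|$, $\|\cdot\|_F$, $\|\cdot\|_*$ and $\|\cdot\|_\infty$ for the spectral, Frobenius, nuclear and entrywise maximum norms, and $\|\cdot\|_{2,\infty}$ for the largest Euclidean norm of a row. For a set $\Omega$ of positions, $\R^\Omega$ is the space of matrices supported on $\Omega$, and $\cP_\Omega$ is the projection onto it. The matrix $\Z$ has independent standard Gaussian entries. For an SVD $\X=\sum_a s_a\mathbf u_a\bv_a^\top$, the truncation at level $\lambda$ is
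\[
\cH_\lambda(\X)=\sum_{a:\,s_a>\lambda}s_a\mathbf u_a\bv_a^\top .
\]

Throughout, $0<\delta\le1/d$ and $L=\log(1/\delta)$. The letters $C,c$ denote positive constants, which depend on a parameter $\gamma$ where one is present, and $x\lesssim y$ means $x\le Cy$. ``With high probability'' means with probability at least $1-\delta^q$, where $q$ is any fixed constant and the other constants may depend on $q$. This survives union bounds over polynomially many events in $d$. Computations are in exact real arithmetic.

Besides Gaussian concentration and the Gaussian Poincar\'e inequality, we use two standard bounds.

\begin{lemma}[\cite{bvh,tropp}]\label{l:tools}
The following hold with high probability.
\begin{enumerate}
\item[i)] Let $\W\in\R^{d_1\times d_2}$ have independent centered entries, all bounded by $2$ or all Gaussian with variance at most $1$. If the variances in each row and column sum to at most $v$, then $\|\W\|\lesssim\sqrt v+\sqrt L$.
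\item[ii)] Let $\bS$ be a sum of independent positive semidefinite matrices of dimension at most $d^2$ and norm at most $b$. Then $\|\bS-\Ex\bS\|\lesssim\sqrt{bL\|\Ex\bS\|}+bL$.
\end{enumerate}
\end{lemma}

\subsection{One-Bit Matrix Completion}\label{s:model}

As in~\cite{dpvw,li}, the preference matrix belongs to
\[
\mathcal C=\{\M:\ \|\M\|_*\le\alpha\sqrt{rd_1d_2},\ \|\M\|_\infty\le\alpha\},\qquad r\ge1 .
\]
The ratings $\Y_{ij}\in\{-1,1\}$ are independent, with $\Pb(\Y_{ij}=1)=h(\M_{ij})$. The link satisfies $h'\ge h_0>0$ on $[-\alpha,\alpha]$, as the logistic and Gaussian links do. Each position belongs to the sample $\Omega$ with probability $p$, independently of everything else, and $n=pd_1d_2$. The law of $\Y$ is used only to measure accuracy. Our privacy guarantees hold for every $\Y$.

\subsection{Differential Privacy}

\begin{definition}
Two laws $P,P'$ are $(\epsilon,\delta)$-indistinguishable if $P(S)\le e^\epsilon P'(S)+\delta$ and $P'(S)\le e^\epsilon P(S)+\delta$ for every event $S$. A mechanism is $(\epsilon,\delta)$-DP if its output laws are $(\epsilon,\delta)$-indistinguishable on any two inputs that differ in one entry.
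\end{definition}

\begin{lemma}[Gaussian Mechanism~\cite{dr}]\label{l:gauss}
If $\|\A-\A'\|_F\le2$ and $\epsilon_0=4\sqrt L/\sigma\le1$, then $\A+\sigma\Z$ and $\A'+\sigma\Z$ are $(\epsilon_0,\delta)$-indistinguishable.
\end{lemma}

Thus $\epsilon_0$ is the guarantee against a server that sees the noisy ratings. We study the guarantee $\epsilon$ against an observer of the published matrix. As usual, this observer may know all the other ratings, but not the noise.

\section{Privacy Amplification in One-Bit Matrix Completion}\label{s:main}

\subsection{Perturbation of All Entries}

We first add noise everywhere. The edge of the noise spectrum is then
\[
\nu=\sigma\big(\sqrt{d_1}+\sqrt{d_2}\big).
\]

\begin{theorem}\label{t:all}
Let $\gamma\in(0,1]$. Let $\A,\A'$ be real matrices that differ only in entry $(i,j)$, by at most $2$. In each of the following cases, $\cH_\lambda(\A+\sigma\Z)$ and $\cH_\lambda(\A'+\sigma\Z)$ are $(\epsilon,\delta)$-indistinguishable, provided that the stated $\epsilon$ is at most $1$.
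\begin{enumerate}
\item[i)] Let $\lambda_0\ge0$ and $\lambda\ge\lambda_0+(1+\gamma)\nu$. Let the $k$ columns of $\bU_0$ and $\V_0$ be the left and right singular vectors of $\A$ with singular value above $\lambda_0$. Then we may take
\[
\epsilon=\frac{C_\gamma}{\sigma}\Big(\sqrt{\mu_0L}+\frac L{\sqrt d}\Big),\qquad
\mu_0=\|\bU_0^\top\e_i\|^2+\|\V_0^\top\e_j\|^2+\frac kd .
\]
\item[ii)] Let $\lambda\ge(1+\gamma)\nu$, and let all rows and columns of $\A$ have Euclidean norm at most $R$. Then we may take
\[
\epsilon=C_\gamma\Big(\frac R{\sqrt d}\cdot\frac{\sqrt L}{\sigma^2}+\frac L{\sigma\sqrt d}\Big).
\]
\end{enumerate}
\end{theorem}
\begin{proof}See Appendices~\ref{a:amp} and~\ref{a:all}.\end{proof}

Every matrix with entries in $[-1,1]$ has $R\le\sqrt d$. On this whole domain, truncation therefore improves the worst-case guarantee from $\epsilon_0$ to
\[
\epsilon\lesssim\epsilon_0^2/\sqrt L+\epsilon_0\sqrt{L/d}.
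\]
We may take $\A=\cP_\Omega\Y$ for an arbitrary set $\Omega$, in which case both the value and the existence of a rating are protected. The thresholds of~\cite{cha,gd}, which are a constant factor above the noise edge, are covered. For such thresholds the spectral error remains of order $\sigma\sqrt d$.

Two earlier bounds obtained with purpose-built mechanisms now follow for the plain one. First, solving part ii) for $\sigma$ gives spectral error $O\big((dR^2L)^{1/4}/\sqrt\epsilon+L/\epsilon\big)$. This is the rate of the square amplifier in~\cite{fan} for graphs of degree $R^2$. Second, let $\A$ be square with rank-$k$ coherence $\mu_k$. Part i) with $\lambda_0=s_{k+1}(\A)$ allows $\sigma\sqrt d\asymp\sqrt{(k\mu_k+L)L}/\epsilon$. Divided by the spectral gap, this is the subspace error in~\cite{dn}. Their algorithm is private on all inputs, whereas this use of part i) assumes the gap and the coherence.

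\subsection{Perturbation of Observed Entries}

In~\cite{li}, input perturbation touches only the observed ratings. This matters when the sample is sparse, since the noise spectrum then ends at order $\sigma\sqrt{pd}$ rather than $\sigma\sqrt d$. Alg.~\ref{alg} follows this pattern and inserts one SVD before the convex program. In it, $\psi$ is an antiderivative of $2h-1$. For the logistic link, step 3 is the likelihood program of~\cite{dpvw,li} with the full matrix $\overline\Y$ in place of the labels.

\begin{algorithm}[h]
\caption{Input perturbation with truncation}\label{alg}
\begin{algorithmic}[1]
\REQUIRE Sample $\Omega$; sampling rate $p$; noise scale $\sigma$; threshold $\lambda$.
\STATE The users send the noisy ratings $\X=\cP_\Omega(\Y+\sigma\Z)$.
\STATE The server computes $\overline\Y=p^{-1}\cH_\lambda(\X)$.
\STATE The server computes $\widehat\M=\arg\min_{\B\in\mathcal C}\sum_{a,b}\big[\psi(\B_{ab})-\overline\Y_{ab}\B_{ab}\big]$.
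\ENSURE $\Omega$, $\overline\Y$ and $\widehat\M$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{t:obs}
There are absolute constants $C_0,C$ with the following property. Suppose that
\begin{equation}\label{e:cond}
\sigma^2\ge C_0L,\qquad pd\ge C_0L^2,\qquad\lambda\ge C_0\sigma\sqrt{pd}.
\end{equation}
Then the mechanism that draws $\Omega$ and runs Alg.~\ref{alg} is $(\epsilon,\delta)$-DP on $[-1,1]^{d_1\times d_2}$, where
\[
\epsilon=C\Big(\frac{\sqrt L}{\sigma^2}+\frac L{\sigma\sqrt{pd}}\Big),
\]
provided that $\epsilon\le1$.
\end{theorem}
\begin{proof}See Appendices~\ref{a:amp} and~\ref{a:obs}.\end{proof}

The sample is published, so the gain does not come from secrecy of the sample. The ratings are arbitrary, but they must be fixed independently of $\Omega$, and $\delta$ includes the probability of a bad sample. Some condition on $\Omega$ is necessary. If row $i$ has only one observed entry $(i,j)$, then any published singular triple $(s,\mathbf u,\bv)$ with $v_j\ne0$ reveals $\X_{ij}=su_i/v_j$.

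Both theorems rest on one idea. Suppose that a rating changes by a matrix $\E$. The Gaussian mechanism hides the change by shifting the noise by $-\E$. To keep the truncation unchanged, it suffices to shift the noise by $-\W$, where $\E-\W$ annihilates the published singular vectors. We construct such a $\W$, supported on $\Omega$ and much shorter than $\E$. Since $\W$ depends on the noise, we must also control how the shift distorts Gaussian volume. A smooth spectral cutoff makes this possible without a gap.

\subsection{Recovery Error}

\begin{theorem}\label{t:rec}
Assume the model of Section~\ref{s:model} and~\eqref{e:cond}, with $\lambda=C_0\sigma\sqrt{pd}$. With probability at least $1-\delta$,
\begin{equation}\label{e:rec}
\frac1{d_1d_2}\|\widehat\M-\M\|_F^2\le\frac{C\alpha}{h_0}\,\sigma\sqrt{\frac{rd}n}.
\end{equation}
In particular, let $\epsilon\le1$ and $pd\ge C_0L^2/\epsilon$. With $\sigma^2=C(L+\sqrt L/\epsilon)$, the mechanism is $(\epsilon,\delta)$-DP and the error is at most
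\[
\frac{C\alpha}{h_0}\sqrt{\frac{rd}n\Big(L+\frac{\sqrt L}\epsilon\Big)}.
\]
\end{theorem}
\begin{proof}See Appendix~\ref{a:rec}.\end{proof}

Apart from logarithms, the same run gives each rating a guarantee $\sqrt\epsilon$ against the server and a guarantee $\epsilon$ against the public.

\subsection{Perturbation by Bit Flipping}

The users in~\cite{li} flip each rating with probability $1/(1+e^{\epsilon_0})$. That protocol can be kept, because the server can turn the bits into Gaussian reports, in the spirit of the rejection kernels of~\cite{bbh}.

Let $\epsilon_0\le1$, $\vartheta=\tanh(\epsilon_0/2)$ and $\sigma=C\sqrt L/\epsilon_0$. Let $\rho$ be the density of the equal mixture of $N(1,\sigma^2)$ and $N(-1,\sigma^2)$, and let $\zeta(x)$ be $\tanh(x/\sigma^2)/\vartheta$ clipped to $[-1,1]$. Given a reported bit $b$, the server draws $x\sim\rho$. It keeps $x$ with probability $(1+b\zeta(x))/2$ and uses $-x$ otherwise.

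If the true rating is $y$, then $\Ex b=\vartheta y$, so the result has density $\rho(x)(1+y\vartheta\zeta(x))$. This equals the density of $N(y,\sigma^2)$ for $|x|\le\vartheta\sigma^2$. For large $C$, the converted matrix is therefore within total variation distance $\delta/4$ of $\X$. Hence Theorem~\ref{t:obs} and~\eqref{e:rec} hold with $2\delta$ in place of $\delta$. The server's view is $(\epsilon_0,0)$-DP, and the published matrix has $\epsilon\lesssim\epsilon_0^2/\sqrt L+\epsilon_0\sqrt{L/(pd)}$.

\section{Optimality}\label{s:opt}

The risk of an estimator is $\sup_{\M\in\mathcal C}\Ex\|\widehat\M-\M\|_F^2/(d_1d_2)$.

\begin{theorem}\label{t:low}
\begin{enumerate}
\item[i)] Let $\epsilon\le1$ and $\delta\le1/(200d)$. Let $\widehat\M$ be any randomized function of the raw data $(\Omega,\cP_\Omega\Y)$ such that $\Y\mapsto(\Omega,\widehat\M)$ is $(\epsilon,\delta)$-DP. Its risk is at least $c\alpha^2\min\{1,\sqrt{rd/(n\epsilon)}\}$.
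\item[ii)] Let $\sigma\ge1$. Every estimator based on the untruncated reports $(\Omega,\cP_\Omega(\Y+\sigma\Z))$ has risk at least $c\alpha^2\min\{1,\sigma\sqrt{rd/n}\}$.
\item[iii)] Let $d_1=d_2$, $\gamma\in(0,1)$, $\lambda\le(1-\gamma)\nu$ and $\sigma,d\ge C_\gamma$. If $\Y\mapsto\cH_\lambda(\Y+\sigma\Z)$ is $(\epsilon,\delta)$-DP on sign matrices, then $\epsilon+\sqrt\delta\ge c_\gamma/\sigma$.
\end{enumerate}
\end{theorem}
\begin{proof}See Appendix~\ref{a:low}.\end{proof}

Fix $\alpha$ and $h$. By part i), no choice of perturbation stage can improve on Theorem~\ref{t:rec} by more than a factor of order $L^{1/4}+\sqrt{\epsilon L}$. It also shows that a release with the accuracy~\eqref{e:rec} must have $\epsilon\gtrsim1/\sigma^2$ once that accuracy is below a small constant. So the exponent two is optimal. By part ii), truncation costs only a constant factor in risk. Part iii) and Theorem~\ref{t:all} place the transition from $1/\sigma$ to $1/\sigma^2$ exactly at the noise edge.

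Part i) is incompatible with the privacy cost $1/(\epsilon n^{1/3})$ in~\cite[Theorem~2]{li}, if that theorem is read as bounding the distance to the true matrix. Its proof bounds $\sum\bH_{ij}(\X_{ij}-\widehat\M_{ij})$ by $2\alpha\sum\bH_{ij}$, which fails for noise of both signs.

\section{Conclusion}\label{s:con}

The low-rank step in private matrix completion is itself a source of privacy. It squares the privacy parameter of input perturbation, which makes that mechanism optimal up to a logarithmic factor.

Several questions remain. Our guarantees concern one rating and need $\delta>0$. We have not optimized the constants or run experiments, and practical use would need explicit constants. We do not know whether the likelihood program amplifies privacy without the preceding SVD. Finally, Theorems~\ref{t:all} and~\ref{t:obs} apply to any unfolding of a binary tensor, but the privacy of other tensor decompositions is open.

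\appendix

\section{The Amplification Lemma}\label{a:amp}

Write $\wt\X=\left(\begin{smallmatrix}0&\X\\\X^\top&0\end{smallmatrix}\right)\in\R^{d\times d}$. Let $\bU,\V$ hold the singular vectors of $\X$ with singular value above $s\ge0$. Then the columns of $\diag(\bU,\V)$ span the eigenvectors of $\wt\X$ with eigenvalue of modulus above $s$. If $(x,\bv)$ and $(x',\bv')$ are eigenpairs of symmetric matrices $\bS$ and $\bS'$, then for every function $\phi$,
\begin{equation}\label{e:eig}
\bv^\top(\bS-\bS')\bv'=(x-x')\,\bv^\top\bv',\qquad
\bv^\top(\phi(\bS)-\phi(\bS'))\bv'=(\phi(x)-\phi(x'))\,\bv^\top\bv'.
\end{equation}
In particular, $\|\phi(\bS)-\phi(\bS')\|_F\le\mathrm{Lip}(\phi)\|\bS-\bS'\|_F$.

The first lemma is a localized form of the Gaussian change of variables formula; see~\cite{uz}.

\begin{lemma}\label{l:div}
Let $\z$ be a standard Gaussian vector in $\R^m$ and let $O\subseteq\R^m$ be open. Let $u:O\to\R^m$ be $C^1$ and $b$-Lipschitz, with $\|u\|^2+\|Du\|_F^2\le a^2$. Put $S_u=\langle u(\z),\z\rangle-\operatorname{div}u(\z)$. Then, for all $x>0$,
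\[
\Pb\big(\z\in O,\ |S_u|>2a\sqrt x+2bx\big)\le2e^{-x}.
\]
\end{lemma}
\begin{proof}
For $|\theta|\le1/(2b)$, the map $\z\mapsto\z+\theta u(\z)$ is injective on $O$. The power series of the logarithm and the bound $|\operatorname{tr}(Du)^\ell|\le\|Du\|_F^2\,b^{\ell-2}$, for $\ell\ge2$, give
\[
\log\det(\I+\theta Du)\ge\theta\operatorname{div}u-\theta^2\|Du\|_F^2 .
\]
The image of $O$ has Gaussian measure at most one. Changing variables therefore yields $\Ex[\mathbf 1_Oe^{-\theta S_u}]\le e^{\theta^2a^2}$. Apply Markov's inequality with $\theta=\pm\min\{\sqrt x/a,1/(2b)\}$.
\end{proof}

Now fix a set $\Omega$, a position $(i,j)$, and numbers $p\in(0,1]$, $\mu>0$ and $0<g<\lambda$. Put $\cR=p^{-1}\cP_\Omega$, and let $\cI$ be the identity on matrices. For $\X\in\R^\Omega$, let $\Q_1,\Q_2$ project onto its left and right singular vectors with singular value above $\lambda-g$. Let $\cP_T$ be the orthogonal projection onto the tangent space $T=\{\Q_1\bH+\bH'\Q_2\}$, where $\bH,\bH'$ are arbitrary.

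Define $\cG$ as the set of $\X\in\R^\Omega$ that do not have $\lambda-g$ as a singular value and that satisfy
\begin{equation}\label{e:good}
\|\cP_T(\cR-\cI)\cP_T\|<\frac12,\qquad
\|\Q_1\e_i\|^2+\|\Q_2\e_j\|^2+\frac{\operatorname{rank}\Q_1}d<\mu .
\end{equation}
The set $\cG$ is open, and $\Q_1,\Q_2$ are continuous on it. The matrices with singular value $\lambda-g$ form a null set, because the polynomial $\det((\lambda-g)\I-\wt\X)$ is nonzero at $\X=0$.

\begin{lemma}[Amplification]\label{l:amp}
Let $p\ge1/d$, $\sigma\ge1/d$, $q\ge1$ and $g\ge\gamma\sigma\sqrt{pd}$. Suppose that $(i,j)\in\Omega$ and that $\Omega$ has at most $2pd$ positions in each row and column. For $\A\in\R^\Omega$ and $\E=\beta\e_i\e_j^\top$ with $|\beta|\le2$, put $\X_t=\A+t\E+\sigma\cP_\Omega\Z$ and
\[
\epsilon=\frac{C_{\gamma,q}}\sigma\Big(\sqrt{\frac{\mu L}p}+\frac L{\sqrt{pd}}\Big),\qquad
\delta'=C_\gamma d^6\int_0^1\sqrt{\delta^q+\Pb(\X_t\notin\cG)}\,dt .
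\]
If $\epsilon\le1$, then $\cH_\lambda(\X_0)$ and $\cH_\lambda(\X_1)$ are $(\epsilon,\delta')$-indistinguishable.
\end{lemma}

\begin{proof}
\textbf{i) A direction that the output does not see.}
Choose a smooth $f:[0,\infty)\to[0,1]$ with $f=0$ on $[0,\lambda-g]$, $f=1$ on $[\lambda,\infty)$ and $|f'|\le2/g$. Write $f(|\wt\X|)=\diag(\bP_1,\bP_2)$. These matrices depend smoothly on $\X$, and $\bP_\ell=\Q_\ell\bP_\ell\Q_\ell$. Define the linear operators
\[
\cT\bH=\bH-(\I-\bP_1)\bH(\I-\bP_2),\qquad\cM=\cI+(\cR-\cI)\cT .
\]
The operator $\cT$ is self-adjoint, has norm at most one, and satisfies $\cT=\cP_T\cT\cP_T$.

Let $\X\in\cG$. By~\eqref{e:good}, the operator $\cI+\cT(\cR-\cI)$ is invertible on $T$, with inverse of norm at most $2$. Given any $\bH$, let $\K\in T$ solve $\K+\cT(\cR-\cI)\K=\cT\bH$, and put $\J=\bH-(\cR-\cI)\K$. Then $\cT\J=\K$ and $\cM\J=\bH$. Hence $\|\cM^{-1}\|\le3/p$ on $\cG$.

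For every $\X\in\R^\Omega$, let $\chi=\min\{1,(6s_{\min}(\cM)/p-1)_+\}$, which equals one on $\cG$. Put
\[
\bXi(\X)=\chi\,(\cI-\cT)\cM^{-1}\E,\qquad\W(\X)=\E-\bXi(\X),
\]
with $\bXi=0$ where $\chi=0$. Since $(\cI-\cT)\cM^{-1}\E=\E-\cR\cT\cM^{-1}\E$, both fields take values in $\R^\Omega$. The map $\X\mapsto\cM$ is $C/(pg)$-Lipschitz, and $\|\cM^{-1}\|\le6/p$ where $\chi>0$. This gives the crude global bounds
\begin{equation}\label{e:crude}
\|\W\|_F\lesssim1/p,\qquad\mathrm{Lip}(\W)\lesssim1/(p^3g).
\end{equation}

The matrix $\bXi(\X)$ has the form $(\I-\bP_1)\bH(\I-\bP_2)$. So it annihilates, on both sides, the singular vectors of $\X$ with singular value at least $\lambda$. The remaining part of $\X$ has norm strictly below $\lambda$. Therefore
\begin{equation}\label{e:inv}
\cH_\lambda(\X+s\,\bXi(\X))=\cH_\lambda(\X)\quad\text{for all sufficiently small }|s|.
\end{equation}

\textbf{ii) Size and Lipschitz constant of $\W$ on $\cG$.}
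On $\cG$ we have $\|\cP_\Omega\cP_T\|^2\le3p/2$, so
\begin{equation}\label{e:rip}
\|\cR\bH\|_F\le\frac2{\sqrt p}\|\bH\|_F\ \ (\bH\in T),\qquad
\|\cP_T\bH\|_F\le2\sqrt p\,\|\bH\|_F\ \ (\bH\in\R^\Omega).
\end{equation}
Let $\J=\cM^{-1}\E$ and $\K=\cT\J$. Then $\W=\cR\K$ and $\J=\E-(\cR-\cI)\K$. By step i), both $\|\K\|_F$ and $\|\cP_T\J\|_F$ are at most $2\|\cP_T\E\|_F$. By~\eqref{e:good} and~\eqref{e:rip}, $\|\cP_T\E\|_F^2\lesssim\min\{\mu,p\}$. Hence
\begin{equation}\label{e:size}
\|\W\|_F^2\lesssim\mu/p,\qquad\|\J\|_F\lesssim1,\qquad
\|\Q_1\J\|_F^2+\|\J\Q_2\|_F^2\lesssim\min\{\mu,p\}.
\end{equation}

Take $\X,\X'\in\cG$, and mark the quantities of $\X'$ by primes. Put $\bH=\X-\X'$ and $\bDe_\ell=\bP_\ell-\bP_\ell'$. Apply~\eqref{e:eig} with $\phi=f(|\cdot|)$. A pair of eigenvalues contributes only if one of them has modulus above $\lambda-g$. With~\eqref{e:rip}, this gives
\begin{equation}\label{e:kappa}
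\|\bDe_\ell\|_F\le\frac Cg\big(\|\cP_T\bH\|_F+\|\cP_{T'}\bH\|_F\big)\le\kappa\|\bH\|_F,\qquad\kappa=\frac{C_\gamma}{\sigma\sqrt d}.
\end{equation}

Let $\D=(\cT-\cT')\J'$. The matrix $\B=\K-\K'-\D=\cT(\J-\J')$ lies in $T$ and satisfies
\[
\B+\cT(\cR-\cI)\B=-\cT(\cR-\cI)\D .
\]
Thus $\|\B\|_F\lesssim\sqrt p\,\|\cR\D\|_F+\|\D\|_F$ by~\eqref{e:rip}. Since $\W-\W'=\cR\D+\cR\B$, we obtain
\[
\|\W-\W'\|_F\lesssim\|\cR\D\|_F+p^{-1/2}\|\D\|_F .
\]

Now $\D=\bDe_1\J'(\I-\bP_2')+(\I-\bP_1)\J'\bDe_2$, and $(\I-\Q_\ell)\bDe_\ell=(\I-\Q_\ell)\bDe_\ell\Q_\ell'$. So $\D$ is the sum of
\begin{align*}
\D_1&=\Q_1\bDe_1\J'(\I-\bP_2'),&\D_2&=(\I-\Q_1)\bDe_1\Q_1'\J'(\I-\bP_2'),\\
\D_3&=(\I-\bP_1)\J'\bDe_2\Q_2,&\D_4&=(\I-\bP_1)\J'\Q_2'\bDe_2(\I-\Q_2).
\end{align*}
The terms $\D_1$ and $\D_3$ lie in $T$. By~\eqref{e:rip},
\begin{equation}\label{e:diff}
\|\W-\W'\|_F^2\lesssim\frac1p\sum_{\ell=1}^4\|\D_\ell\|_F^2+\frac1{p^2}\big(\|\cP_\Omega\D_2\|_F^2+\|\cP_\Omega\D_4\|_F^2\big).
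\end{equation}
By~\eqref{e:size} and~\eqref{e:kappa}, the terms $\D_1,\D_3$ have norm $O(\kappa\|\bH\|_F)$, and $\D_2,\D_4$ have norm $O(\kappa\sqrt p\,\|\bH\|_F)$. Hence the restriction of $\W$ to $\cG$ is $C\kappa/\sqrt p$-Lipschitz.

\textbf{iii) The Frobenius norm of the Jacobian.}
Take $\X'=\X-s\bH$ in~\eqref{e:diff}, divide by $s^2$, and let $s\to0$. The inequality then holds for the derivative $D\W[\bH]$, with the primes dropped and $\bDe_\ell$ replaced by $D\bP_\ell[\bH]$. Each $\D_\ell$ is now linear in $\bH$. We sum over an orthonormal basis $\{\bH\}$ of $\R^\Omega$. Recall that a linear map of norm $x$ into an $m$-dimensional space has squared Frobenius norm at most $mx^2$.

Column $b$ of $\D_1$ lies in the range of $\Q_1$, which has dimension less than $\mu d$. Its norm is at most $\kappa\|\bH\|_F\|\J(\I-\bP_2)\e_b\|$. Column $b$ of $\D_2$ has norm at most $\kappa\|\bH\|_F\|\Q_1\J(\I-\bP_2)\e_b\|$. It has at most $d$ coordinates, of which at most $2pd$ lie in $\Omega$. Summing over $b$ and using~\eqref{e:size},
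\[
\sum_{\bH}\big(\|\D_1\|_F^2+\|\D_2\|_F^2\big)\lesssim\mu d\kappa^2,\qquad
\sum_{\bH}\|\cP_\Omega\D_2\|_F^2\lesssim p\mu d\kappa^2 .
\]
The same argument applied to rows bounds $\D_3$ and $\D_4$. Therefore, on $\cG$,
\[
\|D\W\|_F^2\lesssim\frac{\mu d\kappa^2}p\lesssim\frac\mu{p\sigma^2}.
\]

\textbf{iv) Privacy.}
Fix $t\in[0,1]$ and let $\z=\cP_\Omega\Z$. Put $u(\z)=\sigma^{-1}\W(\A+t\E+\sigma\z)$. By steps ii) and iii), Lemma~\ref{l:div} applies on $\{\X_t\in\cG\}$ with
\[
a\lesssim\frac{\sqrt{\mu/p}}\sigma,\qquad b\lesssim\frac1{\sigma\sqrt{pd}}.
\]
Taking $x=qL$ gives $\Pb(|S_u|>\epsilon)\le2\delta^q+\Pb(\X_t\notin\cG)$. By~\eqref{e:crude}, $u$ is bounded and Lipschitz on all of $\R^\Omega$, and $(\Ex S_u^2)^{1/2}\lesssim d^6$.

Let $\mathcal S_\lambda(\X)=\sum_a(s_a-\lambda)_+\mathbf u_a\bv_a^\top$. This map is Lipschitz, and $\mathcal S_\lambda(\X)$ and $\cH_\lambda(\X)$ are Borel functions of each other. Let $\Psi$ be a Lipschitz function with values in $[0,1]$. Put $\Phi=\Psi\circ\mathcal S_\lambda$ on $\R^\Omega$, and $\pi(t)=\Ex\Phi(\X_t)$. By~\eqref{e:inv}, $\langle\nabla\Phi,\bXi\rangle=0$ almost everywhere. Gaussian integration by parts gives
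\[
\pi'(t)=\Ex\langle\nabla\Phi(\X_t),\E\rangle=\Ex\langle\nabla\Phi(\X_t),\W(\X_t)\rangle=\Ex[\Phi(\X_t)S_u].
\]
By Cauchy--Schwarz,
\[
|\pi'(t)|\le\epsilon\pi(t)+Cd^6\,\Pb(|S_u|>\epsilon)^{1/2}.
\]
Gr\"onwall's inequality yields $\pi(1)\le e^\epsilon\pi(0)+\delta'$, and the same with $0$ and $1$ exchanged. These inequalities pass from Lipschitz functions to closed sets by a monotone limit, and then to Borel sets by inner regularity.
\end{proof}

\section{Proof of Theorem~\ref{t:all}}\label{a:all}

\begin{proof}
We first prove part i). If $L\ge c_\gamma d$, then the stated $\epsilon$ is at least $4\sqrt L/\sigma$ for large $C_\gamma$, and Lemma~\ref{l:gauss} applies. So assume $L<c_\gamma d$, and put $g=\gamma\nu/5$. Since $\Ex\|\sigma\Z\|\le\nu$, Gaussian concentration gives $\|\sigma\Z\|\le\nu+g$ with high probability. The condition $\epsilon\le1$ ensures $g\ge4$ and $\sigma\ge1/d$.

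We apply Lemma~\ref{l:amp} with $p=1$, the full set $\Omega$, $\E=\A'-\A$, and $\gamma/5$ in place of $\gamma$. The first condition in~\eqref{e:good} is trivial. It suffices to verify the second with $\mu=C_\gamma(\mu_0+L/d)$, with high probability for each $t$. A large constant $q$ then makes $\delta'\le\delta$. By Weyl's inequality, $s_{k+1}(\X_t)\le\lambda_0+\nu+g+2<\lambda-g$, so the rank in~\eqref{e:good} is at most $k$. It remains to bound the two leverages.

\textbf{i) The leverages at $t=0$.}
Let $\phi:[0,\infty)\to[0,1]$ be $1/g$-Lipschitz, equal to $0$ on $[0,\lambda-3g]$ and to $1$ on $[\lambda-2g,\infty)$. Put $\bP=\phi(|\wt\X_0|)$, $\B=\diag(\bU_0,\V_0)$ and $\bPi=\B\B^\top$.

Let $\F$ hold orthonormal eigenvectors of $\wt\X_0$ for the eigenvalues of modulus above $\lambda-3g$, and let $\bLa$ be the diagonal matrix of these eigenvalues. Then
\[
(\I-\bPi)\F=\big[\wt\A(\I-\bPi)\F+\sigma(\I-\bPi)\wt\Z\F\big]\bLa^{-1}.
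\]
We have $\|\wt\A(\I-\bPi)\|\le\lambda_0$ and $\lambda-3g\ge\lambda_0+\nu+2g$. Taking norms and rearranging gives $\|(\I-\bPi)\F\|\le(\nu+g)/(\nu+2g)$. Hence $\|\bv\|\le C_\gamma\|\B^\top\bv\|$ for every $\bv$ in the range of $\bP$. For a fixed unit vector $\e$, put $\mathbf x=(\I-\bPi)\e$. Then
\[
\|\bP\e\|\le\|\bPi\e\|+\|\bP\mathbf x\|\le\|\bPi\e\|+C_\gamma\|\B^\top\bP\mathbf x\|.
\]

Conjugation by the reflection $\I-2\bPi$ fixes $\wt\A$ and preserves the law of $\wt\Z$. It therefore preserves the law of $\bP$, while it changes the sign of $\B^\top\bP\mathbf x\in\R^{2k}$. So this vector has mean zero. It is a $\sqrt2\sigma/g$-Lipschitz function of $\Z$. The Poincar\'e inequality for each coordinate, followed by concentration of the norm, gives $\|\B^\top\bP\mathbf x\|^2\lesssim(k+L)/d$ with high probability.

Let $\J=[\e_i,\e_{d_1+j}]\in\R^{d\times2}$, and let $\Q'$ be the spectral projector of $\wt\X_0$ for moduli above $\lambda-2g$. We have shown that
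\[
\|\Q'\J\|_F^2\le\|\bP\J\|_F^2\lesssim\mu_0+L/d .
\]

\textbf{ii) The leverages along the path.}
Let $\Q$ be the spectral projector of $\wt\X_t$ for moduli above $\lambda-g$. By~\eqref{e:eig},
\[
\|\Q(\I-\Q')\|_F\le\|\Q\wt\E\|_F/g\le2\|\Q\J\|_F/g .
\]
Thus $\|\Q\J\|_F\le\|\Q'\J\|_F+\frac12\|\Q\J\|_F$, that is, $\|\Q\J\|_F\le2\|\Q'\J\|_F$. This verifies~\eqref{e:good} and proves part i).

\textbf{iii) Bounded rows and columns.}
For part ii), apply part i) with $\gamma/2$ and $\lambda_0=\gamma\nu/2$. For every $a$ we have $\lambda_0\|\bU_0^\top\e_a\|\le\|\A^\top\e_a\|\le R$, and likewise for $\V_0$. Summing squares gives $k\le dR^2/\lambda_0^2$. Hence $\mu_0\lesssim R^2/(\sigma^2d)$.
\end{proof}

\section{Proof of Theorem~\ref{t:obs}}\label{a:obs}

\begin{proof}
Put
\[
g=\lambda/2,\qquad\theta^2=\frac1{\sigma^2}+\frac L{pd},\qquad\mu=28\theta^2p .
\]
By~\eqref{e:cond}, $\theta^2L\le1$. We prove the following claim: for each fixed $\Y\in[-1,1]^{d_1\times d_2}$, with high probability over $(\Omega,\Z)$, every row and column of $\Omega$ has at most $2pd$ positions, and $\X=\cP_\Omega(\Y+\sigma\Z)$ lies in $\cG$.

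The theorem follows from the claim. Let $\Y$ and $\Y+\E$ be neighbors that differ at $(i,j)$, and condition on $\Omega$. If $(i,j)\notin\Omega$, the two output laws coincide. If $(i,j)\in\Omega$ and the degree bound holds, Lemma~\ref{l:amp} gives the stated $\epsilon$ with some $\delta'(\Omega)$. The claim applies to each $\Y+t\E$. Averaging over $\Omega$ with Jensen's inequality gives an additive term of at most $\delta^q+Cd^6\sqrt{2\delta^q}$. This is at most $\delta$ for a large constant $q$. Step 3 of the algorithm is post-processing.

\textbf{i) Signal and noise.}
The degree bound follows from Chernoff's inequality. Write $p\Y=\A_0+\A_1$, where $\A_0=\cH_{\sigma\sqrt{pd}}(p\Y)$ has rank $k$ and singular vectors $\bU_0,\V_0$. Put $\B=\diag(\bU_0,\V_0)$. The rows and columns of $p\Y$ and of $\A_1$ have norm at most $p\sqrt d$. Consequently,
\begin{equation}\label{e:B}
\|\B\|_{2,\infty}\le\sqrt p/\sigma\le\theta\sqrt p,\qquad2k\le pd/\sigma^2 .
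\end{equation}

Let $\W=\wt\X-p\wt\Y$ and $\N=\W+\wt\A_1$, so that $\wt\X=\wt\A_0+\N$. For $a\in[d]$, let $\mathbf w_a=\W\e_a$ and
\[
\N^{(a)}=\N-\e_a\mathbf w_a^\top-\mathbf w_a\e_a^\top .
\]
This sets row and column $a$ of $\W$ to zero. So $\N^{(a)}$ is independent of the sampling indicators and the noise in that row. Apply Lemma~\ref{l:tools}~i) to $\cP_\Omega\Y-p\Y$ and, given $\Omega$, to $\cP_\Omega\Z$. With high probability, the matrices $\W$, $\N$ and $\N^{(a)}$ all have norm at most
\[
\omega=C_1\sigma\sqrt{pd},\qquad C_1\ge1 .
\]
The constants here and in step ii) do not depend on $C_0$. If $k=0$, then $T=\{0\}$ for large $C_0$ and the claim holds. So assume $k\ge1$.

\textbf{ii) Powers of the noise keep $\B$ spread out.}
View $\Omega$ as a bipartite graph on $[d]$, and let $\bPi_a$ be the coordinate projection onto the neighbors of $a$. For a matrix $\K$ with $d$ rows, define
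\[
\tn\K=\max\Big\{\|\K\|,\ \frac{\|\K\|_{2,\infty}}{\theta\sqrt p},\ \max_a\frac{\|\bPi_a\K\|}{\sqrt p}\Big\}.
\]
This is a norm, and $\tn{\K\bG}\le\tn\K\,\|\bG\|$. We show that, with high probability,
\begin{equation}\label{e:kry}
\tn{\N^\ell\B}\le C_2(C_2\omega)^\ell\qquad\text{for all }\ell\ge0 .
\end{equation}
Since $\theta^2p\ge1/d$, we have $\tn\K\le\sqrt d\,\|\K\|$. This settles all $\ell>L$.

For $\ell\le L$, put $\K_\ell=\N^\ell\B$ and $\K_\ell^a=(\N^{(a)})^\ell\B$. Each $\K=\K_\ell^a$ is independent of the randomness in row $a$. Conditioning on it, with high probability,
\begin{align}
\|\bPi_a\K\|&\lesssim\sqrt p\,\|\K\|+\sqrt L\,\|\K\|_{2,\infty},\label{e:l1}\\
\|\mathbf w_a^\top\K\|&\lesssim\big(\sigma\sqrt{k+L}+\sqrt{pd}\big)\|\bPi_a\K\|+p\sqrt d\,\|\K\|
\lesssim\omega\theta\big(\|\bPi_a\K\|+\sqrt p\,\|\K\|\big).\label{e:l2}
\end{align}
Here~\eqref{e:l1} is Lemma~\ref{l:tools}~ii) applied to $\K^\top\bPi_a\K$. For~\eqref{e:l2}, write $\mathbf w_a=\sigma\bPi_a\wt\Z\e_a+\bPi_a\wt\Y\e_a-p\wt\Y\e_a$. Use Gaussian concentration for the first term, the degree bound for the second, and then~\eqref{e:B}.

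Let $x_\ell\ge1$ be the least number such that $\K_\ell$ and all $\K_\ell^a$ have row norms at most $x_\ell\theta\sqrt p\,\omega^\ell$. By~\eqref{e:B}, $x_0=1$. From~\eqref{e:l1}, \eqref{e:l2}, $\theta^2L\le1$ and $\|\mathbf w_a\|\le\omega$, we get
\[
\|\bPi_a\K_\ell^a\|\lesssim x_\ell\sqrt p\,\omega^\ell,\qquad
\|(\N-\N^{(a)})\K_\ell^a\|\lesssim x_\ell\theta\sqrt p\,\omega^{\ell+1}.
\]
The identity $\K_\ell-\K_\ell^a=\sum_{m<\ell}\N^{\ell-1-m}(\N-\N^{(a)})\K_m^a$ then gives
\begin{equation}\label{e:loo}
\|\K_\ell-\K_\ell^a\|\lesssim\theta\sqrt p\,\omega^\ell\sum_{m<\ell}x_m .
\end{equation}

For $\ell\ge1$, row $a$ of $\K_\ell^a$ is $\e_a^\top\wt\A_1\K_{\ell-1}^a$. Its norm is at most $p\sqrt d\,\omega^{\ell-1}\le\theta\sqrt p\,\omega^\ell$. By~\eqref{e:loo}, this bounds row $a$ of $\K_\ell$, for every $a$. A second use of~\eqref{e:loo} bounds all rows of every $\K_\ell^a$. Thus $x_\ell\le C\sum_{m<\ell}x_m$, and so $\sum_{m\le\ell}x_m\le(C+1)^\ell$. Finally, $\|\bPi_a\K_\ell\|\le\|\bPi_a\K_\ell^a\|+\|\K_\ell-\K_\ell^a\|$. This proves~\eqref{e:kry}.

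\textbf{iii) The leverages.}
Let $\F$ hold orthonormal eigenvectors of $\wt\X$ for the eigenvalues $\bLa$ of modulus above $\lambda/2$. Then
\[
\F=\B\bG+\N\F\bLa^{-1},\qquad\bG=\B^\top\wt\A_0\F\bLa^{-1}.
\]
For large $C_0$ we have $2\omega/\lambda\le1/2$. Hence $\|\bG\|\le2$ and $\F=\sum_{\ell\ge0}\N^\ell\B\bG\bLa^{-\ell}$. By~\eqref{e:kry}, a large $C_0$ also gives $\tn{\F-\B\bG}\le\eta:=0.01$.

Let $\bU,\V$ hold the singular vectors of $\X$ above $\lambda/2$. Then $\diag(\bU,\V)$ equals $\F$ times an orthogonal matrix. Reading off its diagonal blocks,
\[
\bU=\bU_0\bG_1+\bU_1,\qquad\V=\V_0\bG_2+\V_1 ,
\]
where $\|\bG_1\|,\|\bG_2\|\le2$, and $\bU_1,\V_1$ are blocks of a matrix with $\tn\cdot\le\eta$. So every row of $\bU$ and $\V$ has squared norm at most $9\theta^2p$, and the rank is at most $9\theta^2pd$. This is the second condition in~\eqref{e:good}.

\textbf{iv) The near-isometry.}
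Let $T_0$ be the tangent space of $(\bU_0,\V_0)$, which is not random. By~\eqref{e:B}, the operator $\cP_{T_0}\cR\cP_{T_0}$ is a sum of independent positive semidefinite operators of norm at most $2/\sigma^2$. Its mean is $\cP_{T_0}$. Since $\sigma^2\ge C_0L$, Lemma~\ref{l:tools}~ii) gives $\|\cP_{T_0}(\cR-\cI)\cP_{T_0}\|\le0.1$ with high probability.

Let $\bH\in T$ have $\|\bH\|_F=1$. Write $\bH=\bU\bH_1+\bH_2\V^\top$ with $\|\bH_1\|_F,\|\bH_2\|_F\le1$, and put $\bH'=\bU_1\bH_1+\bH_2\V_1^\top$. Then $\bH-\bH'\in T_0$ and $\|\bH'\|_F\le2\eta$.

The rows of $\bU_1$ indexed by one column of $\Omega$ form a matrix of norm at most $\eta\sqrt p$. Summing over columns gives $\|\cP_\Omega(\bU_1\bH_1)\|_F\le\eta\sqrt p$. Summing over rows gives the same bound for $\bH_2\V_1^\top$. Therefore
\[
\sqrt{0.9}\,(1-2\eta)-2\eta\le p^{-1/2}\|\cP_\Omega\bH\|_F\le\sqrt{1.1}\,(1+2\eta)+2\eta .
\]
Both ends lie in $[0.9,1.1]$. This gives the first condition in~\eqref{e:good} and proves the claim.
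\end{proof}

\section{Proof of Theorem~\ref{t:rec}}\label{a:rec}

\begin{proof}
Apply $\psi'$ entrywise, so that $\Ex\X=p\psi'(\M)$. As in Appendix~\ref{a:obs}, Lemma~\ref{l:tools}~i) gives $\|\X-\Ex\X\|\lesssim\sigma\sqrt{pd}$ with high probability. Also $\|\X-\cH_\lambda(\X)\|\le\lambda$. Hence $\|\overline\Y-\psi'(\M)\|\lesssim\sigma\sqrt{d/p}$.

First-order optimality gives $\langle\psi'(\widehat\M)-\overline\Y,\M-\widehat\M\rangle\ge0$. Since $\psi''\ge2h_0$ on $[-\alpha,\alpha]$,
\[
2h_0\|\widehat\M-\M\|_F^2\le\langle\overline\Y-\psi'(\M),\widehat\M-\M\rangle\le2\alpha\sqrt{rd_1d_2}\,\|\overline\Y-\psi'(\M)\|.
\]
This proves~\eqref{e:rec}. With the stated choice of $\sigma$, each of the two terms in Theorem~\ref{t:obs} is at most $\epsilon/2$.
\end{proof}

\section{Proof of Theorem~\ref{t:low}}\label{a:low}

\begin{proof}
\textbf{i) Private estimators.}
We use Assouad's method. By symmetry, assume $d_1\le d_2$. Put
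\[
m=\min\{d_1,\lceil1/(p\epsilon)\rceil\},\qquad k=\big\lfloor\min\{\sqrt{rd_1/m},\,d_1/m\}\big\rfloor\ge1 .
\]
Choose $k$ disjoint groups of $m$ rows. For signs $s\in\{-1,1\}^{k\times d_2}$, let $\M$ equal $\alpha s_{\ell b}$ on the block formed by group $\ell$ and column $b$, and zero elsewhere. Then $\|\M\|_*\le\sqrt k\,\|\M\|_F=\alpha k\sqrt{md_2}$, so $\M\in\mathcal C$.

Let $\Y,\Y'$ agree outside one block. Pass from one to the other in $m$ steps, one entry at a time. Let $\delta_t(\Omega)$ be the least additive term in the one-sided DP inequality for step $t$, conditionally on $\Omega$. Since $\Omega$ is part of the output, $\Ex\delta_t(\Omega)\le\delta$. A step at an unobserved entry does not change the conditional law.

We have $pm\le2/\epsilon$. So with probability at least $1/2$, the block has at most $4/\epsilon$ observed entries. For such $\Omega$ and every event $S$,
\[
\Pb_\Y(S\mid\Omega)\le e^4\Big(\Pb_{\Y'}(S\mid\Omega)+\sum_t\delta_t(\Omega)\Big).
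\]
It follows that
\begin{equation}\label{e:test}
\Pb_\Y(S^c)+\Pb_{\Y'}(S)\ge e^{-4}/2-m\delta\ge0.004 .
\end{equation}

Take $s$ uniformly at random, and estimate $s_{\ell b}$ by the sign of the average of $\widehat\M$ over its block. The ratings under the two values of $s_{\ell b}$ can be coupled to agree outside that block. By~\eqref{e:test}, each sign is wrong with probability at least $0.002$. A wrong sign contributes at least $m\alpha^2$ to the squared error. Hence the risk is at least
\[
0.002\,\alpha^2\frac{km}{d_1}\ge0.001\,\alpha^2\min\Big\{1,\sqrt{\frac r{pd_1\epsilon}}\Big\}.
\]
Since $1/(pd_1)\ge d/(2n)$, this proves part i).

\textbf{ii) Estimators based on the noisy reports.}
Use the same construction with $\sigma^{-2}$ in place of $\epsilon$. The Kullback--Leibler divergence between the reports under $\Y$ and $\Y'$ is at most $2pm/\sigma^2\le4$. The Bretagnolle--Huber inequality gives~\eqref{e:test} again, and the rest is unchanged.

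\textbf{iii) Thresholds below the edge.}
We may assume $\epsilon\le1$. Let $\Y$ have independent uniform signs, and put $\X=\Y+\sigma\Z$ and $\bH=\cH_\lambda(\X)$. With probability tending to one, $\|\Y\|\lesssim\sqrt d$, and by the quarter-circle law $\Z$ has at least $c_\gamma d$ singular values above $(2-\gamma)\sqrt{d_1}$. For $\sigma,d\ge C_\gamma$, Weyl's inequality gives
\[
c_\gamma\sigma^2d^2\le\Ex\|\bH\|_F^2\le\Ex\|\X\|_F^2\le\sigma^2d^2 .
\]
We have $\Ex[\Y_{ab}\mid\X]=\tanh(\X_{ab}/\sigma^2)$, $|\tanh x-x|\le|x|^3$ and $\langle\bH,\X\rangle=\|\bH\|_F^2$. By Cauchy--Schwarz,
\begin{equation}\label{e:corr}
\Ex\langle\bH,\Y\rangle\ge\sigma^{-2}\Ex\|\bH\|_F^2-Cd^2/\sigma^2\ge c_\gamma d^2/2 .
\end{equation}

Let $P_+,P_-$ be the densities of $\bH$ given $\Y_{ab}=\pm1$, with respect to a common measure. They are $(\epsilon,\delta)$-indistinguishable. So $|P_+-P_-|\le2\epsilon(P_++P_-)+\varrho$, where
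\[
\varrho=(P_+-e^\epsilon P_-)_++(P_--e^\epsilon P_+)_+,\qquad\varrho\le P_++P_-,\qquad\int\varrho\le2\delta .
\]
Cauchy--Schwarz gives $\Ex[\bH_{ab}\Y_{ab}]\lesssim(\epsilon+\sqrt\delta)(\Ex\bH_{ab}^2)^{1/2}$. Summing over entries, $\Ex\langle\bH,\Y\rangle\lesssim(\epsilon+\sqrt\delta)\sigma d^2$. Comparison with~\eqref{e:corr} proves part iii).
\end{proof}

\begin{thebibliography}{99}\small
\bibitem{afwz} E.~Abbe, J.~Fan, K.~Wang and Y.~Zhong. Entrywise eigenvector analysis of random matrices with low expected rank. \emph{Ann. Statist.}, 2020.
\bibitem{bbgg} B.~Balle, G.~Barthe, M.~Gaboardi and J.~Geumlek. Privacy amplification by mixing and diffusion mechanisms. \emph{NeurIPS}, 2019.
\bibitem{bvh} A.~Bandeira and R.~van Handel. Sharp nonasymptotic bounds on the norm of random matrices with independent entries. \emph{Ann. Probab.}, 2016.
\bibitem{bbh} M.~Brennan, G.~Bresler and W.~Huleihel. Reducibility and computational lower bounds for problems with planted sparse structure. \emph{COLT}, 2018.
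\bibitem{cz} T.~Cai and W.-X.~Zhou. A max-norm constrained minimization approach to 1-bit matrix completion. \emph{JMLR}, 2013.
\bibitem{cr} E.~Cand\`es and B.~Recht. Exact matrix completion via convex optimization. \emph{Found. Comput. Math.}, 2009.
\bibitem{cha} S.~Chatterjee. Matrix estimation by universal singular value thresholding. \emph{Ann. Statist.}, 2015.
\bibitem{css} H.~Chen, D.~N.~Sridharan and D.~Steurer. Pure privacy for structured problems in polynomial time. arXiv:2612.34609, 2026.
\bibitem{chien} S.~Chien, P.~Jain, W.~Krichene, S.~Rendle, S.~Song, A.~Thakurta and L.~Zhang. Private alternating least squares: practical private matrix completion with tighter rates. \emph{ICML}, 2021.
\bibitem{dpvw} M.~Davenport, Y.~Plan, E.~van den Berg and M.~Wootters. 1-bit matrix completion. \emph{Inf. Inference}, 2014.
\bibitem{dn} T.~d'Orsi and G.~Novikov. Tight differentially private PCA via matrix coherence. \emph{SODA}, 2026.
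\bibitem{dr} C.~Dwork and A.~Roth. The algorithmic foundations of differential privacy. \emph{Found. Trends Theor. Comput. Sci.}, 2014.
\bibitem{dttz} C.~Dwork, K.~Talwar, A.~Thakurta and L.~Zhang. Analyze Gauss: optimal bounds for privacy-preserving principal component analysis. \emph{STOC}, 2014.
\bibitem{ebw} J.~Eldridge, M.~Belkin and Y.~Wang. Unperturbed: spectral analysis beyond Davis--Kahan. \emph{ALT}, 2018.
\bibitem{ekkl} M.~Eli\'a\v s, M.~Kapralov, J.~Kulkarni and Y.~T.~Lee. Differentially private release of synthetic graphs. \emph{SODA}, 2020.
\bibitem{shuf} \'U.~Erlingsson, V.~Feldman, I.~Mironov, A.~Raghunathan, K.~Talwar and A.~Thakurta. Amplification by shuffling: from local to central differential privacy via anonymity. \emph{SODA}, 2019.
\bibitem{fan} C.~Fan, J.~Liu, P.~Peng, H.~Xu and Z.~Zou. Private approximation of graph spectra and cuts via spectral amplifiers. arXiv:2607.18846, 2026.
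\bibitem{iter} V.~Feldman, I.~Mironov, K.~Talwar and A.~Thakurta. Privacy amplification by iteration. \emph{FOCS}, 2018.
\bibitem{gd} M.~Gavish and D.~Donoho. The optimal hard threshold for singular values is $4/\sqrt3$. \emph{IEEE Trans. Inf. Theory}, 2014.
\bibitem{gross} D.~Gross. Recovering low-rank matrices from few coefficients in any basis. \emph{IEEE Trans. Inf. Theory}, 2011.
\bibitem{hr12} M.~Hardt and A.~Roth. Beating randomized response on incoherent matrices. \emph{STOC}, 2012.
\bibitem{hr13} M.~Hardt and A.~Roth. Beyond worst-case analysis in private singular vector computation. \emph{STOC}, 2013.
\bibitem{jtt} P.~Jain, O.~Thakkar and A.~Thakurta. Differentially private matrix completion revisited. \emph{ICML}, 2018.
\bibitem{klt} V.~Koltchinskii, K.~Lounici and A.~Tsybakov. Nuclear-norm penalization and optimal rates for noisy low-rank matrix completion. \emph{Ann. Statist.}, 2011.
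\bibitem{li} Z.~Li, Z.~Wei, Z.~Huang, X.~Mao and J.~Wang. One-bit matrix completion with differential privacy. arXiv:2110.00719, 2021.
\bibitem{mv} O.~Mangoubi and N.~Vishnoi. Re-analyze Gauss: bounds for private matrix approximation via Dyson Brownian motion. \emph{NeurIPS}, 2022.
\bibitem{mm} F.~McSherry and I.~Mironov. Differentially private recommender systems: building privacy into the Netflix Prize contenders. \emph{KDD}, 2009.
\bibitem{tropp} J.~Tropp. User-friendly tail bounds for sums of random matrices. \emph{Found. Comput. Math.}, 2012.
\bibitem{uz} A.~S.~\"Ust\"unel and M.~Zakai. \emph{Transformation of Measure on Wiener Space}. Springer, 2000.
\end{thebibliography}

\end{document}
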